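# Total variation bounds for the Unadjusted Langevin Algorithm, when a gradient estimate meets an exponential weight

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Chain Monte Carlo, Unadjusted Langevin Algorithm, log-concave measures, total variation

**AMS subject classification:** primary 65C05, 60J05; secondary 65C40, 60J60

**Abstract**

This paper gives a short proof of the non-asymptotic total variation bound of Durmus, Moulines and Pereyra for the Unadjusted Langevin Algorithm with a smooth convex potential. Integrating a gradient estimate along rays shows that the chain contracts an exponentially weighted norm. This replaces the reflection coupling and the study of return times. The discretization error is then needed only at stationarity, where time reversal controls it. The assumptions are unchanged and the stepsizes need not be monotone. The result implies the original inequality, with its constants in their published corrected form.

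## 1 Introduction

Many Bayesian computations require samples from a probability measure $\mu$ on $\mathbb R^d$ with density proportional to $e^{-V}$. We consider potentials of the following kind, which include the Moreau-Yosida regularized potentials of Durmus et al. [2016].

**H1.** *(i) $V:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable, and $\nabla V$ is $L$-Lipschitz.*

*(ii) There are a minimizer $x^\star$ of $V$, $\rho>0$ and $R_{\rm c}\ge0$ such that $V(x)-V(x^\star)\ge\rho\|x-x^\star\|$ whenever $\|x-x^\star\|\ge R_{\rm c}$.*

The measure $\mu$ is reversible for the Langevin diffusion

$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dB_t .\tag{1}$$

The Unadjusted Langevin Algorithm (ULA) is its Euler scheme

$$X_{k+1}=X_k-\gamma_{k+1}\nabla V(X_k)+\sqrt{2\gamma_{k+1}}\,Z_{k+1},$$

where the $Z_k$ are independent standard Gaussian vectors.

The main theorem of Durmus et al. [2016], their Theorem 3, bounds the total variation distance between the law of $X_p$ and $\mu$ under **H1**. Its proof, revised in Durmus and Moulines [2017], couples two diffusions by reflection and estimates exponential moments of their successive return times to a bounded set. It also needs one drift inequality for the diffusion, another for the chain, and a moment bound on $\nabla V(X_k)$ for use in Girsanov's formula.

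Other routes are known. One can start from a Poincaré inequality for $\mu$, as in [Durmus and Moulines, 2017, Theorem 15] and Chewi et al. [2025]. Under **H1** this imports the spectral gap theorem for log-concave measures [Bobkov, 1999] and requires a density estimate for the initial law. De Bortoli and Durmus [2019] treat the chain directly, by a discrete reflection coupling followed by a drift and minorization argument. Altschuler and Talwar [2022] give a short proof of mixing on bounded domains, which on $\mathbb R^d$ involves a ball depending on the desired precision. The bounds of Durmus et al. [2019] for convex potentials concern averaged laws.

The proof below uses no reflection coupling, minorization, ergodic theorem or functional inequality for $\mu$. Running the chain for a time $\Gamma$ turns a bound on a function into a bound on its gradient, with a factor $(2\Gamma)^{-1/2}$. Integration along a ray turns this back into a bound on the function, up to an additive constant. An exponential weight is reproduced by both operations, so their composition is a contraction once $\Gamma$ is large.

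This closing step, Proposition 7, is the part we have not found in the literature. Its ingredients have well-known sources. The gradient estimate is a discrete form of the reverse local Poincaré inequality [Bakry et al., 2014, Theorem 4.7.2], which Ledoux [2004] and Milman [2009] used to relate isoperimetry, spectral gap and concentration. As in Altschuler and Talwar [2022], it rests on the nonexpansiveness of a gradient step. Weighted norms modulo constants are the device of Hairer and Mattingly [2011]. Obtaining the drift inequality from Gaussian concentration is an idea of [Durmus et al., 2016, Proposition 14].

For the discretization error, the combination of Girsanov's theorem with Pinsker's inequality is that of Dalalyan [2017], with the expectation taken along the diffusion as in Chewi et al. [2025]. Comparison at stationarity is used in Wasserstein distance by Durmus and Eberle [2024] and Pedrotti and Whalley [2026]. The time reversal argument is classical; see Lyons and Zheng [1988].

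Section 2 states the results. Section 3 establishes three estimates for ULA, and Section 4 combines them.

### Notations and Conventions

We set $\|\nu-\nu'\|_{\rm TV}=\sup_{|f|\le1}|\nu(f)-\nu'(f)|$, which is at most $2$ for probability measures. All functions are Borel, and $Z$ is a standard Gaussian vector in $\mathbb R^d$. The standard normal distribution function is $\Phi$. For a Lipschitz function $g$, put $|\nabla g|(x)=\limsup_{y\to x}|g(y)-g(x)|/\|y-x\|$.

Besides the reversibility of (1), we use three textbook facts.

**(F1)** [Nesterov, 2004, Theorem 2.1.5]. Under **H1**-(i), for all $x,y$,
$$V(y)\ge V(x)+\langle\nabla V(x),y-x\rangle+(2L)^{-1}\|\nabla V(x)-\nabla V(y)\|^2 .$$

**(F2)** [Boucheron et al., 2013, Theorem 5.5]. If $F$ is $\sigma$-Lipschitz and $t\in\mathbb R$, then $\mathbb Ee^{tF(Z)}\le e^{t\mathbb EF(Z)+t^2\sigma^2/2}$.

**(F3)** Girsanov's theorem [Karatzas and Shreve, 1991, Section 3.5] and Pinsker's inequality. Let $Y$ and $\bar Y$ solve stochastic differential equations with the same initial law, noise $\sqrt2\,dB_t$, and non-anticipating drifts $b_t(y)$ and $\bar b_t(y)$ bounded by $C(1+\sup_{s\le t}\|y_s\|)$. Then their laws on $[0,T]$ satisfy
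$$\|\mathcal L(Y)-\mathcal L(\bar Y)\|_{\rm TV}^2\le2\,{\rm KL}\big(\mathcal L(Y)\,|\,\mathcal L(\bar Y)\big)=\frac12\int_0^T\mathbb E\|b_t(Y)-\bar b_t(Y)\|^2dt .$$

## 2 Main results

Write $T_\gamma x=x-\gamma\nabla V(x)$ and $R_\gamma f(x)=\mathbb Ef(T_\gamma x+\sqrt{2\gamma}Z)$. Set

$$Q_\gamma^{n,p}=R_{\gamma_n}\cdots R_{\gamma_p},\qquad\Gamma_{n,p}=\sum_{k=n}^p\gamma_k,\qquad Q^p_\gamma=Q_\gamma^{1,p},\qquad\Gamma_p=\Gamma_{1,p}.$$

We call $Q_\gamma^{n,p}$ a *block* of *length* $\Gamma_{n,p}$. An empty block is the identity and has length $0$. The argument starts from the decomposition

$$\delta_xQ_\gamma^p-\mu=(\delta_xQ_\gamma^j-\mu)Q_\gamma^{j+1,p}+(\mu Q_\gamma^{j+1,p}-\mu),\qquad0\le j\le p.\tag{2}$$

The first term concerns the mixing of the chain, and the second does not depend on $x$. The convergence of the diffusion is therefore never needed.

**Theorem 1.** *Assume **H1** and $0<\gamma_k\le L^{-1}$ for all $k$. Let $D=\max(R_{\rm c},4d/\rho)+4/\rho$. For all $0\le n<p$ and $x\in\mathbb R^d$,*

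$$\|\delta_xQ_\gamma^p-\mu\|_{\rm TV}\le e^{-\Gamma_{n+1,p}/(3D^2)}\Big\{2\sqrt e+e^{-\rho^2\Gamma_n/32}\,e^{\rho(\|x-x^\star\|-D)/4}\Big\}+E_{n,p},$$

*where $E_{n,p}=L\big(\tfrac d2\sum_{k=n+1}^p\gamma_k^2\big)^{1/2}$.*

*Proof.* See Section 4.1. □

For nonincreasing stepsizes with $\gamma_1\le L^{-1}$, the inequality of [Durmus et al., 2016, Theorem 3] is

$$\|\delta_xQ_\gamma^p-\mu\|_{\rm TV}\le\frac54\,\kappa^{\Gamma_{n+1,p}}\Big\{\frac\beta\theta+\lambda^{\Gamma_n}W_{\rm c}(x)+c\,\frac{1-\lambda^{\Gamma_n}}{1-\lambda^{\gamma_1}}\Big\}+A_{n,p}(x;\gamma).\tag{3}$$

Here $\theta=\rho^2/8$, $\lambda=e^{-(\sqrt2-1)\rho^2/16}$, and $c>0$ is a constant whose value we do not need. The quantity $A_{n,p}^2$ is $E_{n,p}^2$ plus a positive, $x$-dependent multiple of $\sum_{k=n+1}^p\gamma_k^3$.

With the expressions for $W_{\rm c}$, $\beta$ and $\kappa$ printed in the 2016 preprint, (3) is false; see Remark 8. We use the corrected expressions published in [Durmus and Moulines, 2017, (25), Proposition 16 and Theorem 17]. With $K=\max(1,R_{\rm c},4d/\rho)$, they are

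$$\begin{aligned}
W_{\rm c}(x)&=\exp\big\{(\rho/4)(\|x-x^\star\|^2+1)^{1/2}\big\},\\
\beta&=(\rho/4)(\rho K/4+d)\max\big\{1,(K^2+1)^{-1/2}e^{\rho(K^2+1)^{1/2}/4}\big\},\\
\log\kappa&=-\frac{(\theta/4)\log2}{\log\{(\beta/\theta)(3+4e^{\theta\omega/4})\}+\log2},\qquad\omega=\Big(\frac{4\log(4\beta/\theta)}{\rho\,\Phi^{-1}(3/4)}\Big)^2 .
\end{aligned}\tag{4}$$

**Corollary 2.** *Under the assumptions of Theorem 1, (3) holds with the constants (4). It remains true with $c=0$ and with $E_{n,p}$ in place of $A_{n,p}(x;\gamma)$.*

*Proof.* See Section 4.2. □

The method also applies under the additional assumption of [Durmus et al., 2016, Theorem 4].

**H2.** *There are $R_{\rm s}\ge1$ and $m>0$ such that $\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge2m\|x-y\|^2$ whenever $\|x-y\|\ge R_{\rm s}$.*

**Theorem 3.** *Assume **H1**, **H2** and $0<\gamma_k\le L^{-1}$ for all $k$. Let $\tau=R_{\rm s}^2+3/m$. For all $0\le n<p$ and $x\in\mathbb R^d$,*

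$$\|\delta_xQ_\gamma^p-\mu\|_{\rm TV}\le\frac4{R_{\rm s}}\,2^{-\Gamma_{n+1,p}/\tau}\Big\{e^{-m\Gamma_n}\|x-x^\star\|+2(R_{\rm s}^2+d/m)^{1/2}\Big\}+E_{n,p}.$$

*Proof.* See Section 4.3. □

Theorem 3 is a by-product. For stepsizes at most $L^{-1}$, it recovers the dimension-free rate of that companion result up to a numerical factor in the exponent. We do not claim that it matches its constants.

## 3 Gradient, drift and discretization estimates for ULA

From now on **H1** holds and all stepsizes are at most $L^{-1}$. The change of variables $x\mapsto(\rho/4)(x-x^\star)$ multiplies the stepsizes by $(\rho/4)^2$, divides $L$ by the same factor, and leaves the statement of Theorem 1 unchanged. Until the end of Section 4.1 we may therefore assume $x^\star=0$, $V(0)=0$ and $\rho=4$. Set

$$a=\max(R_{\rm c},d)\ge1,\qquad D=a+1,\qquad w(x)=e^{\|x\|-D}.$$

On the sphere of radius $a$ we have $4a\le V\le La^2/2$. Hence every stepsize satisfies $\gamma\le a/8$.

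Expand the squares below. Using (F1) added to its copy with $x,y$ exchanged for the first line, and (F1) with $y=0$ for the second, we get

$$\|T_\gamma x-T_\gamma y\|^2\le\|x-y\|^2-\gamma\langle\nabla V(x)-\nabla V(y),x-y\rangle\le\|x-y\|^2,\tag{5}$$

$$\|T_\gamma x\|^2\le\|x\|^2-2\gamma V(x).\tag{6}$$

**Lemma 4.** *Let $Q$ be a block of length $\Gamma>0$ and let $f$ be bounded. Then $Qf$ is Lipschitz and*
$$(Qf)^2+2\Gamma|\nabla Qf|^2\le Q(f^2).$$

*Proof.* For bounded $g$, the function $\bar g(z)=\mathbb Eg(z+\sqrt{2\gamma}Z)$ is smooth. Differentiating the Gaussian density gives
$$\sqrt{2\gamma}\,\langle\nabla\bar g(z),v\rangle={\rm Cov}\big(g(z+\sqrt{2\gamma}Z),\langle Z,v\rangle\big).$$
Now $R_\gamma g=\bar g\circ T_\gamma$, and $T_\gamma$ is $1$-Lipschitz by (5). By the Cauchy-Schwarz inequality, $R_\gamma g$ is Lipschitz and
$$2\gamma|\nabla R_\gamma g|^2\le R_\gamma(g^2)-(R_\gamma g)^2 .$$
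This is the claim for one step. If $g$ is also Lipschitz, then $\nabla\bar g(z)=\mathbb E\nabla g(z+\sqrt{2\gamma}Z)$, so $|\nabla R_\gamma g|^2\le R_\gamma(|\nabla g|^2)$. Thus for $t\ge0$,
$$(R_\gamma g)^2+2(t+\gamma)|\nabla R_\gamma g|^2\le R_\gamma\big(g^2+2t|\nabla g|^2\big).$$
The lemma follows by induction on the number of steps. □

**Lemma 5.** *Every block $Q$ of length $\Gamma$ satisfies $Q(w^2)\le1+e^{-\Gamma}w^2$. Moreover, $\mu(w)\le1$.*

*Proof.* Let $W(x)=\cosh(2\|x\|)$. Fix $x$ and put $r=\|x\|$, $s=\max(r,a)$ and $\ell=(\|T_\gamma x\|^2+2\gamma d)^{1/2}$. The variable $\|T_\gamma x+\sqrt{2\gamma}Z\|$ has mean at most $\ell$. So (F2) with $t=\pm2$ gives

$$R_\gamma W(x)\le e^{4\gamma}\cosh(2\ell).\tag{7}$$

The right side of (6) is nondecreasing along rays from the origin, because $\gamma\|\nabla V(y)\|\le\|y\|$. Evaluating it at radius $s$ gives $\ell^2\le s^2-8\gamma s+2\gamma d\le(s-3\gamma)^2$. Also $2(s-3\gamma)\ge5/4$, and $(\log\cosh)'=\tanh\ge5/6$ on $[5/4,\infty)$. Therefore

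$$\cosh(2\ell)\le e^{-5\gamma}\cosh(2s).\tag{8}$$

We deduce that

$$e^{5\gamma}\cosh(2\ell)\le W(x)+7\gamma\cosh(2a).\tag{9}$$

For $r\ge a$ this is immediate from (8). For $r<a$ we have $\ell\le a$ and $\ell^2\le r^2+2\gamma a$. On $[0,a^2]$ the derivative of $t\mapsto\cosh(2\sqrt t)$ lies between $0$ and $\cosh(2a)/a$, so $\cosh(2\ell)\le W(x)+2\gamma\cosh(2a)$. By (8), $(e^{5\gamma}-1)\cosh(2\ell)\le5\gamma\cosh(2a)$. The sum of these two bounds is (9).

We have $\gamma e^{-\gamma}\le1-e^{-\gamma}$ and $14\cosh(2a)\le7(1+e^{-4})e^{2a}\le e^{2D}$. Hence (7) and (9) give
$$R_\gamma(2W)\le e^{-\gamma}\,2W+(1-e^{-\gamma})e^{2D}.$$
By iteration, the same holds with $Q$ and $\Gamma$ in place of $R_\gamma$ and $\gamma$. The first claim follows from $e^{2\|x\|}\le2W(x)\le e^{2\|x\|}+1$.

For a unit vector $u$ and $r\ge a$, convexity gives $\partial_rV(ru)\ge V(ru)/r\ge4$. The logarithmic derivative of $r^{d-1}e^{-V(ru)}$ is then at most $-3$. In polar coordinates this yields $\mu(\|x\|\ge a+t)\le e^{-3t}$ for $t\ge0$. Thus $\mu(w)\le e^{-1}(1+\int_0^\infty e^{-2t}dt)\le1$. □

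**Lemma 6.** *For $0\le j\le p$, $\|\mu Q_\gamma^{j+1,p}-\mu\|_{\rm TV}\le E_{j,p}$.*

*Proof.* Let $Y$ solve (1) with $Y_0\sim\mu$, and put $I_t=\int_0^t\nabla V(Y_s)\,ds$. Reversing time on $[0,t]$ preserves the law of $Y$, fixes $I_t$ and changes the sign of $Y_t-Y_0$. These two square-integrable vectors are therefore orthogonal in $L^2$. Their sum is $\sqrt2B_t$, so $\mathbb E\|Y_t-Y_0\|^2\le2td$.

Apply (F3) to $Y$ and the interpolated Euler scheme started from $\mu$, whose drift is frozen on consecutive intervals of lengths $\gamma_{j+1},\dots,\gamma_p$. The terminal laws are $\mu$ and $\mu Q_\gamma^{j+1,p}$. By stationarity,
$$\|\mu Q_\gamma^{j+1,p}-\mu\|_{\rm TV}^2\le\frac{L^2}2\sum_{k=j+1}^p\int_0^{\gamma_k}\mathbb E\|Y_t-Y_0\|^2dt\le E_{j,p}^2 .\qquad\square$$

## 4 Proofs of Section 2

### 4.1 Proof of Theorem 1

Let $H=a+w$. Since $e^{t-1}\ge t$, we have $H(x)\ge\|x\|$.

**Proposition 7.** *Let $Q$ be a block of length $\Gamma\ge1.45D^2$. Let $f$ be bounded, with either $|f|\le H$ or $|f|\le D$. Then $|Qf-Qf(0)|\le e^{-1/2}H$.*

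*Proof.* In both cases, Lemma 4, Minkowski's inequality and Lemma 5 give
$$\sqrt{2\Gamma}\,|\nabla Qf|\le\{Q(f^2)\}^{1/2}\le D+e^{-\Gamma/2}w .$$
Integrating along the segment from $0$ to $x$,
$$\sqrt{2\Gamma}\,|Qf(x)-Qf(0)|\le D\|x\|+e^{-\Gamma/2}w(x)\le(D+e^{-\Gamma/2})H(x).$$
Since $D\ge2$, we have $e^{-\Gamma/2}\le e^{-2.9}\le0.03D$. Finally, $1.03/\sqrt{2.9}<e^{-1/2}$. □

*Proof of Theorem 1.* Going backwards from $p$, group the steps $n+1,\dots,p$ into blocks, closing each one as soon as its length reaches $1.45D^2$. Suppose this produces $k\ge0$ complete blocks, which cover the steps $j+1,\dots,p$ with $j\ge n$. Each stepsize is at most $a/8\le D^2/32$. So each block, and the remainder, has length at most $3D^2/2$, and

$$e^{-k/2}\le\sqrt e\,e^{-\Gamma_{n+1,p}/(3D^2)}.\tag{10}$$

Let $|f|\le1$ and $k\ge1$. Starting from the function $D\cdot f$, apply Proposition 7 to each block in turn, subtracting a constant and rescaling each time. This gives $|Q_\gamma^{j+1,p}f-c_f|\le e^{-k/2}H/D$ for some constant $c_f$. By Lemma 5, $\mu(H)\le D$ and $Q_\gamma^jH(x)\le D+e^{-\Gamma_n/2}w(x)$. Hence
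$$\|(\delta_xQ_\gamma^j-\mu)Q_\gamma^{j+1,p}\|_{\rm TV}\le e^{-k/2}\big\{2+e^{-\Gamma_n/2}w(x)/D\big\}.$$
This also holds for $k=0$, since the right side is then at least $2$. Insert it in (2), and use (10), $\sqrt e\le D$, Lemma 6 and $E_{j,p}\le E_{n,p}$. □

### 4.2 Proof of Corollary 2

We return to the original units and compare Theorem 1 with (3) term by term. Clearly $E_{n,p}\le A_{n,p}$, $e^{-\rho^2/32}\le\lambda$ and $e^{\rho(\|x-x^\star\|-D)/4}\le W_{\rm c}(x)$.

Put $u=\rho K/4$, so that $u\ge1$ and $u+1\ge\rho D/4$. The functions $e^t/t$ and $(1+1/t)e^t$ increase on $[1,\infty)$, so (4) gives
$$\beta/\theta\ge(1+1/u)e^u/2\ge e .$$
In particular $(5/4)\beta/\theta\ge2\sqrt e$, and $z=\log(4\beta/\theta)\ge u+\log2$. Since $\Phi^{-1}(3/4)^2\log2<1/3$,
$$-\frac1{\log\kappa}\ge\frac{\omega+(4/\theta)(z+\log2)}{\log2}\ge\frac{16}{\rho^2}(3z^2+2z+2)\ge\frac{48}{\rho^2}\Big(z+\frac13\Big)^2\ge3D^2 .$$
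The last step uses $\log2+1/3>1$. Thus $e^{-1/(3D^2)}\le\kappa$. □

**Remark 8.** The constants printed in Durmus et al. [2016] do need correcting. Take $n=0$ and $\gamma_k=t/p$ in (3), and let $p\to\infty$. Then $A_{0,p}\to0$, and the semigroup $(P_t)$ of (1) must satisfy
$$\|\delta_xP_t-\mu\|_{\rm TV}\le\tfrac54\kappa^t\{\beta/\theta+W_{\rm c}(x)\}.\tag{11}$$

The printed weight is $\exp\{\rho(\|x-x^\star\|+1)^{1/2}\}$. Take $d=1$, $V(x)=(1+x^2)^{1/2}$ and $x=2t$. As $t\to\infty$, the right side of (11) tends to $0$. The left side tends to $2$, because $|V'|\le1$.

The printed $\kappa$ has $e^{2\omega/\theta}$ where (4) has $e^{\theta\omega/4}$. Take $d=1$, $V(x)=4\rho(|x|-1/2)_+^2$ and $R_{\rm c}=1$. The printed formulas give $-\log\kappa\to\infty$ as $\rho\to\infty$. However, by (11) and reversibility, $-\log\kappa$ is at most the spectral gap. The gap is at most $1/{\rm Var}(\mu)\le12$, because the density of $\mu$ is bounded by $1$.

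The change in $\beta$ affects the rate comparison only by a numerical factor. The printed value gives $z\ge u+\log(2/u)\ge(u+1)/2$.

### 4.3 Proof of Theorem 3

Take $x^\star=0$. Inequality (5) and Lemmas 4 and 6 do not depend on the normalization of $\rho$. Under **H2** we have $2m\le L$, and (5) gives, for all $x,y$,

$$\|T_\gamma x-T_\gamma y\|^2-R_{\rm s}^2\le(1-2m\gamma)\big(\|x-y\|^2-R_{\rm s}^2\big).\tag{12}$$

Let $f$ be bounded and $1$-Lipschitz, and let $Q$ be a block of length at least $2/m$. Running two chains with the same noise and iterating (12), we get $|Qf(x)-Qf(y)|\le R_{\rm s}+e^{-2}\|x-y\|$. Hence $h(x)=\inf_y\{Qf(y)+e^{-2}\|x-y\|\}$ is $e^{-2}$-Lipschitz and $|Qf-h-R_{\rm s}/2|\le R_{\rm s}/2$.

Let $Q'$ be a block of length at least $R_{\rm s}^2$. By (5), no block increases Lipschitz constants. Applying Lemma 4 to $Qf-h-R_{\rm s}/2$, we find that $Q'Qf$ has Lipschitz constant at most $e^{-2}+8^{-1/2}<1/2$. By Lemma 4 again, $Q'Q$ maps functions bounded by $1$ to $R_{\rm s}^{-1}$-Lipschitz functions.

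Going backwards from $p$, group the steps $n+1,\dots,p$ into shortest such pairs $Q'Q$. Each pair, and the remainder, has length at most $R_{\rm s}^2+2/m+2/L\le\tau$. The number $k$ of complete pairs thus satisfies $k+1\ge\Gamma_{n+1,p}/\tau$. If $k=0$, the claimed bound exceeds $2$. If $k\ge1$ and $|f|\le1$, then $Q_\gamma^{n+1,p}f$ is $2^{1-k}R_{\rm s}^{-1}$-Lipschitz. For the chain started at $x$, this gives
$$\|(\delta_xQ_\gamma^n-\mu)Q_\gamma^{n+1,p}\|_{\rm TV}\le4R_{\rm s}^{-1}\,2^{-\Gamma_{n+1,p}/\tau}\big\{\mathbb E\|X_n\|+\mu(\|\cdot\|)\big\}.$$

By (12) with $y=0$ and induction, $\mathbb E\|X_n\|^2\le e^{-2m\Gamma_n}\|x\|^2+R_{\rm s}^2+d/m$. Integration by parts gives $d=\int\langle\nabla V(y),y\rangle\,\mu(dy)\ge2m\{\mu(\|\cdot\|^2)-R_{\rm s}^2\}$. The theorem follows from (2) with $j=n$ and Lemma 6. □
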